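# Rectangular Matrix Models and the Extreme Heights of Random Triangulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We use a chain of rectangular matrices of unequal sizes to find how far a random surface extends in a one-dimensional target. A planar triangulation with $n$ vertices and an integer-valued Lipschitz function on it are sampled together, with a weight $s$ per triangle of constant height. For $0\le s\le1$, which includes the uniform case, we prove that the maximal height is asymptotic in probability to $(\log n)^2/4\pi^2$, and we find the growth exponent of the number of vertices above any fixed fraction of this height. In the same range of $s$ we obtain the maximal nesting of level lines, and the shift of the critical point when only $m$ heights are allowed. For $s>1$ the range of heights is only of order $\log n$.

## 1. Introduction

Matrix integrals generate random lattices together with the statistical models that live on them [1]. Di Francesco [2] showed that Interaction-Round-a-Face models on random triangulations are produced by Hermitian matrices, one for each state, coupled through rectangular ones. The matrix sizes are then independent fugacities for the states. This extends Kostov's models of strings with a discrete target [3]. The target $\mathbb Z$ gives a discrete version of the string in one dimension, of central charge $c=1$.

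A basic question about a random surface is its extent in the target. For the $c=1$ string of area $n$, the two-point function predicts typical heights of order $\log n$ [4]. On the regular triangular lattice, a uniform Lipschitz function has variance of order $\log n$ [5], and the free field picture gives a maximum of order $\log n$. Here we show that on a random lattice the extreme heights are of order $\log^2n$, and we compute the constant.

Our triangulations are planar and rooted, with loops and multiple edges allowed. A *height function* is a map $f$ from the vertices to $\mathbb Z$ that changes by at most 1 along each edge. An edge or triangle is *flat* if $f$ is constant on it. Fix $s\ge0$. Among pairs $(T,f)$ with $n$ vertices and $f=0$ at the root vertex, choose one with probability proportional to $s^{\#\text{flat triangles}}$.

The case $s=1$ is uniform. For $s=0$, erasing the flat edges gives the six-vertex height function on a random quadrangulation, with weight 2 for faces carrying only two heights.

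**Theorem 1.** *(i) Let $0\le s\le1$. As $n\to\infty$, in probability,*
$$\frac{\max f}{\log^2n}\to\frac1{4\pi^2},\qquad \frac{\min f}{\log^2n}\to-\frac1{4\pi^2},$$
*and, for each fixed $0<\xi<1/4\pi^2$,*
$$\frac{\log\#\{v: f(v)\ge\xi\log^2n\}}{\log n}\to\sqrt{1-4\pi^2\xi}.$$
*(ii) Let $s>1$. There are $c,C>0$ such that $c\log n\le\max f-\min f\le C\log n$ with probability tending to 1.*

The uniform model therefore sits exactly at a roughening transition.

Let $t_c$ be the radius of convergence of the weighted generating function of the pairs $(T,f)$, counted by vertices. Let $t_c(m)$ be the same radius for height functions with values in $\{1,\dots,m\}$, the root height being free.

**Theorem 2.** *For $0\le s\le1$ and $m\to\infty$,*
$$t_c(m)-t_c=\exp\big(-(1+o(1))\,\pi\sqrt{2m}\big).$$

The non-flat triangles form closed rings, the *level lines* of $f$. Let $d(v)$ be the number of level lines separating $v$ from the root vertex.

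**Theorem 3.** *For $0\le s\le1$, $\max d/\log^3n\to1/6\pi^4$ in probability.*

The level lines form an $O(2)$ loop model. Its translation-invariant solution goes back to [6], and we use the gasket decomposition of [7]. Related height models were enumerated rigorously in [8]. The nesting of loops around a typical vertex is studied in [9,10], and the perimeters and volumes of large loops in [11]. To our knowledge, even the order of magnitude of the extremes had not been determined.

Our method is to let the matrix sizes depend on the height. The cumulative eigenvalue distributions then solve an obstacle problem for a Markov generator, so they can be bounded without being computed. Three ingredients have precedents:

- The generator is that of Budd's ricocheted Cauchy process [10], with a height attached.
- Comparison principles for cumulative eigenvalue distributions appear, for Dyson's flow, in [12].
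- Our curved barriers are inspired by branching Brownian motion with absorption [13].

The paper is organized as follows. Sect. 2 describes the matrix model and two decompositions of its graphs. Sect. 3 treats equal sizes, and Sect. 4 unequal sizes. The theorems are proved in Sect. 5, and Sect. 6 contains some remarks. Standard facts on the one-matrix model are collected in Appendix A. Constants $c,C>0$ may depend on $s$ and other fixed parameters.

## 2. Height Model Combinatorics

### 2.1. The matrix chain and its discs

Take Hermitian matrices $A_j$ of size $Nt_j$ and complex matrices $C_j$ of size $Nt_j\times Nt_{j+1}$, with action
$$N\sum_j{\rm Tr}\Big(\frac{A_j^2}2-s\frac{A_j^3}3+C_jC_j^\dagger-A_jC_jC_j^\dagger-A_{j+1}C_j^\dagger C_j\Big).$$
By the rules of [2], this generates triangulations with height functions, with weights $s$ per flat triangle and $t_j$ per vertex of height $j$. We work directly with the planar generating functions.

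A *disc of perimeter $\ell$* is a rooted planar map whose root face has degree $\ell$ and whose other faces are triangles. Its boundary need not be simple. Let $F_{j,\ell}$ be the total weight of such discs with $f=j$ on the boundary, so that $F_{j,0}=t_j$. When all $t_j$ equal $t$, we drop the index $j$ and write $F(t)=F_1$.

Slit the root edge of a triangulation open, and draw a loop at the root vertex inside the slit. For $n\ge3$ this is a bijection onto discs of perimeter 1 with $n$ vertices. It preserves $f$ and $d$. It multiplies the weight by $s$ if the root edge is flat, and by 1 otherwise. When $s=0$, flat edges are never consecutive around a vertex, so at least half of the possible root edges at each vertex are non-flat.

Thus, for every $s$, the two ensembles give comparable weights to events that depend on the root only through the root vertex. It suffices to prove the theorems for discs of perimeter 1. In particular, $t_c$ is the radius of convergence of $F$. It is positive because the number of pairs $(T,f)$ grows at most exponentially.

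### 2.2. Gaskets

The *gasket* of a disc is the component, containing the boundary, of the submap of height $j$. An inner face of degree $k$ of the gasket is either a flat triangle, or contains a ring of $k+\ell$ triangles surrounding a disc of perimeter $\ell\ge0$ and boundary height $j\pm1$. Hence [7], in the notation of Appendix A,
$$F_{j,\ell}=\mathcal F_\ell(t_j,g_j),\qquad g_{j,k}=s\,\delta_{k,3}+\sum_{\ell\ge0}\binom{k+\ell-1}{\ell}(F_{j-1,\ell}+F_{j+1,\ell}).\tag{2.1}$$
With $W_j(x)=\sum_\ell F_{j,\ell}x^{-\ell-1}$, the derivative of the potential at height $j$ is
$$U_j(x)=x-sx^2-W_{j-1}(1-x)-W_{j+1}(1-x).\tag{2.2}$$

Take first $t_j=t<t_c$. Since $F\ge tg_1=2t\sum_\ell F_\ell$, all $F_\ell$ are finite. A disc has at most twice as many triangles as vertices, so $\mathcal F_\ell(\theta t,\theta g)\le F_\ell(\theta^3t)$ for $\theta\ge1$. The weights $(t,g)$ are therefore regular in the sense of Appendix A.

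The series (2.2) must then converge beyond $\gamma_+$, which forces $\gamma_+<1/2$. In particular $F(t)\le t/2$. Also $t_c\le1/16$, because $\gamma_+\ge2\sqrt t$.

If $0<t_j\le t<t_c$, then by monotonicity each $(t_j,g_j)$ is regular and $\gamma_{j,+}\le\gamma_+$.

### 2.3. Blocks

Let all $t_j$ equal $t$. In a disc of perimeter 1, each inner loop edge encloses another such disc. Removing the interiors of the outermost ones leaves a *block*, with $v$ non-root vertices and $k$ holes. With $G=F/t$,
$$G=\Phi(t,G),\qquad \Phi(t,z)=\sum_{\rm blocks}s^{\#\rm flat}\,t^vz^k.\tag{2.3}$$
Put $G_c=G(t_c)\le1/2$.

**Lemma 4.** *For every $0\le z<G_c$ there is $t>t_c$ with $\Phi(t,z)<\infty$.*

*Proof.* The blocks with $v\le1$ contribute $sz^2+st/(1-2sz)+2t/(1-2z)$. In any other block, collapse each triangle having a loop side to an edge. This leaves a loopless triangulation with $3v-3$ edges.

Conversely, each edge $e$ may be replaced by any sequence of such triangles, with the loop at either end. This gives a factor $(1-2s_ez)^{-1}$, where $s_e=s$ if $e$ is flat and $s_e=1$ otherwise. The root edge has an extra factor $s_e(1-2s_ez)^{-1}$.

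In each term of nonzero weight, at least $2v-2$ edges have $s_e>0$. Lowering $G_c$ to $z$ thus gains a factor $e^{-cv}$, and $\Phi(t_c,G_c)$ is finite. ∎

## 3. Equal Sizes

### 3.1. Exact solution

Set
$$y=\tfrac12-x,\qquad P(y)=x-sx^2=\tfrac{2-s}4-(1-s)y-sy^2 .$$
For $t<t_c$, the eigenvalue density $\rho(y)$ has mass $t$ and support $[a,b]\subset(0,1)$. By (A1) and (2.2),
$$2\,{\rm PV}\!\int_a^b\frac{\rho(y')\,2y'\,dy'}{y'^2-y^2}=P(y),\qquad a<y<b.\tag{3.1}$$
This is a one-matrix equation in the variable $y^2$. Define
$$y_\alpha=\sqrt{a^2\cos^2\alpha+b^2\sin^2\alpha},\qquad K=\int_0^{\pi/2}\frac{d\alpha}{y_\alpha},\qquad E=\int_0^{\pi/2}y_\alpha\,d\alpha .$$
The bounded solution of (3.1) is
$$\rho(y)=\frac{\mathcal M(y)}{2\pi}\sqrt{(y^2-a^2)(b^2-y^2)},\qquad \mathcal M(y)=s+\frac{2(1-s)}\pi\int_0^{\pi/2}\frac{d\alpha}{y+y_\alpha},\tag{3.2}$$
and its solvability condition is
$$I:=\frac s2(a^2+b^2)+\frac{2(1-s)}\pi E=\frac{2-s}4.\tag{3.3}$$
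Integration by parts gives $\partial I/\partial(a^2)=\mathcal M(a)/2$ and $\partial I/\partial(b^2)=\mathcal M(b)/2$.

The derivative $\partial_t\rho$ solves the homogeneous version of (3.1) and has mass 1. It therefore equals $K^{-1}[(y^2-a^2)(b^2-y^2)]^{-1/2}$. Taking its first moment, and comparing its singularity at $a$ with (3.2), we find
$$F'(t)=\frac12-\frac\pi{2K},\qquad \frac{dt}{d(a^2)}=-\frac{K\,\mathcal M(a)\,(b^2-a^2)}{4\pi}.\tag{3.4}$$
In particular $G'(t_c)<\infty$, so differentiating (2.3) gives
$$\partial_z\Phi(t_c,G_c)<1.\tag{3.5}$$

As a check, take $s=1$ and write $a^2,b^2=\frac14\mp2\sqrt q$. Then (3.4) integrates to
$$t=\sum_{k\ge0}\frac1{k+1}\binom{2k}k\binom{4k}{2k}q^{k+1},\qquad F=\frac{t-q}2=3t^2+34t^3+\cdots$$
The four rooted triangulations with three vertices do carry $7+9+9+9=34$ height functions.

### 3.2. Asymptotic enumeration

Let $a_c<b_c$ be the limits of $a,b$ as $t\uparrow t_c$.

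**Proposition 5.** *If $0\le s\le1$, then $a_c=0$ and*
$$[t^n]F\sim\frac{\pi b_c\,t_c^{1-n}}{n^2\log^2n}.$$
*If $s>1$, then $a_c>0$ and $[t^n]F\ge t_c^{-n}n^{-C}$ for large $n$.*

*Proof.* The first two coefficients of $G$ are positive. Hence $|G(t)|<G_c$ at every $t\ne t_c$ on the circle of convergence. By Lemma 4, (3.5) and the implicit function theorem, $F$ is analytic at those points. It is singular at $t_c$ by Pringsheim's theorem.

Let $s>1$. If $a_c=0$, then $\mathcal M(a)\to-\infty$, contradicting $\rho\ge0$. So $a_c>0$. Since $\mathcal M$ is strictly increasing, $\mathcal M(b_c)>0$. Thus $b$, $t$ and $F'$ are analytic functions of $a^2$ near $a_c^2$. The singularity of $F'$ at $t_c$ is a Puiseux singularity, and singularity analysis [14] gives the lower bound.

Let $s\le1$, so that $\mathcal M\ge1/2$. If $a_c>0$, then (3.3) and (3.4) would make $F'$ analytic at $t_c$. Hence $a_c=0$.

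Put $a=e^{-\lambda}$. The classical expansions of the complete elliptic integrals have the form
$$K=k_0+\lambda k_1,\qquad E=e_0+a^2\lambda e_1 .$$
The four coefficients are analytic in $(a^2,b)$, and at $a=0$ we have $k_1=1/b$, $e_0=b$, $e_1=1/(2b)$. By (3.3), $b$ is an analytic function of $(a^2,a^2\lambda)$ near the origin.

All these quantities therefore extend to a half-strip ${\rm Re}\,\lambda>\lambda_0$, $|{\rm Im}\,\lambda|<\pi$. There (3.4) gives
$$\frac{dt}{d\lambda}=C\lambda^pe^{-2\lambda}\big(1+O(1/\lambda)\big),$$
with $p=2$ for $s<1$ and $p=1$ for $s=1$. Consequently
$$-\log(t_c-t)=2\lambda-p\log\lambda+{\rm const}+o(1),$$
with derivative tending to 2. For large $\lambda_0$ this map is injective. Inverting it makes $\lambda$ analytic in a slit neighborhood of $t_c$, where
$$F''(t)=\frac\pi{2K^2}\frac{dK}{d\lambda}\frac{d\lambda}{dt}\sim\frac{\pi b_c}{(t_c-t)\log^2(t_c-t)}.$$
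The transfer theorem [14] concludes. ∎

For $s\le1$, the limiting density is
$$\rho_*(y)=\frac s{2\pi}\,y\sqrt{b_c^2-y^2}+\frac{1-s}{\pi^2}\,y\,{\rm arccosh}\frac{b_c}y,\qquad \frac s2b_c^2+\frac{2(1-s)}\pi b_c=\frac{2-s}4 .$$
It satisfies (3.1) on $(0,b_c)$ and has mass $t_c$. For instance, $1/t_c=32$ at $s=0$ and $1/t_c=12\sqrt2\,\pi$ at $s=1$.

Put $\nu^t(y)=\int_0^y\rho$ and $\nu_*(y)=\int_0^y\rho_*$. For $s\le1$ and $0<y\le1$, these formulas give, uniformly in $t$,
$$\nu^t(y)\le Cy^2\log\frac2y,\qquad \nu_*(y)\ge cy^2,\qquad 4\int_0^\infty\nu_*(y')\frac{dy'}{y'^2}=P(0).\tag{3.6}$$

### 3.3. Fixing the number of vertices

Let $\mathbb P$ be the law on discs of perimeter 1 and boundary height 0 that is proportional to the weight at $t=t_c$. Let $\mathbb P_n$ be this law conditioned on having $|T|=n$ vertices. Write $V_m=\#\{v:f(v)\ge m\}$.

Reveal a disc block by block, always filling the first unfilled hole. By (2.3), the blocks are i.i.d. under $\mathbb P$ up to shifts in height. By (3.5), $\mathbb Ek<1$. Let $\tau_Q$ be the first time at which at least $2Q$ holes are unfilled. Given the past at that time, these holes are filled by independent shifted copies of $\mathbb P$.

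**Lemma 6.** *(i) For every $s\ge0$ and $Q\ge1$, $\mathbb P(|T|=n,\ \tau_Q=\infty)\le Ce^{-cn/Q}$.*

*(ii) For $s\le1$, uniformly in $m$ and $r>0$,*
$$\mathbb P_n(V_m\ge r)\le n^{1+o(1)}\,\mathbb P(V_m\ge r/2)+o(1).$$

*Proof.* (i) If there are $B$ blocks, then $\sum k_i=B-1$ and $\sum v_i=n-1$. By Lemma 4, $\mathbb E[e^{\alpha v}2^{-k}]<\infty$ for some $\alpha>0$. Markov's inequality bounds the probability of these two equalities, for a given $B$, by $C^Be^{-\alpha(n-1)}$. So the case $B\le\varepsilon n$ is exponentially unlikely for small $\varepsilon$.

If $B>\varepsilon n$ and $\tau_Q=\infty$, the first $\lfloor\varepsilon n\rfloor$ variables $\min(k_i,2Q)$ have average at least 1. Their mean is at most $\mathbb Ek<1$, so Chernoff's bound applies.

(ii) Let $\varphi$ be the characteristic function of $|T|$. Proposition 5 and aperiodicity give $1-|\varphi(\theta)|^2\ge c_\varepsilon|\theta|^{1+\varepsilon}$ on $[-\pi,\pi]$, for every $\varepsilon>0$. By Fourier inversion, a sum of $Q$ copies of $|T|$ takes any given value with probability at most $Q^{-1+o(1)}$.

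Take $Q=\lceil n/\log^2n\rceil$. At time $\tau_Q$, select two disjoint groups of $Q$ holes. If $V_m\ge r$, then for one of the groups, at least $r/2$ vertices of height at least $m$ lie outside the interiors of its holes. Conditioning on everything outside that group gives
$$\mathbb P(V_m\ge r,\ |T|=n,\ \tau_Q<\infty)\le2Q^{-1+o(1)}\,\mathbb P(V_m\ge r/2).$$
Now use (i) and divide by $\mathbb P(|T|=n)=n^{-2+o(1)}$. ∎

## 4. Unequal Sizes

### 4.1. Reduction to an obstacle problem

For a function $w$ on $(0,\infty)$, extended by zero to $\mathbb R$, put
$$\mathcal Hw(y)={\rm PV}\!\int_{\mathbb R}\frac{w(y')-w(y)}{(y'-y)^2}\,dy' .$$
For a family $w=(w_j)$, define
$$\begin{aligned}(\mathcal Lw)_j(y)&=2\mathcal Hw_j(y)+\sum_\pm\int_0^\infty\frac{w_{j\pm1}(y')}{(y+y')^2}dy'\\&=2\,{\rm PV}\!\int_0^\infty\frac{w_j(y')-w_j(y)}{(y'-y)^2}dy'+\sum_\pm\int_0^\infty\frac{w_{j\pm1}(y')-w_j(y)}{(y+y')^2}dy'.\end{aligned}\tag{4.1}$$
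The second line is a Markov generator. In particular, if $w\ge h$ with equality at a point, then $\mathcal Lw\ge\mathcal Lh$ at that point.

Suppose that all the weights $(t_j,g_j)$ are regular, with $\gamma_{j,+}<1/2$. Let $\nu_j$ be the cumulative eigenvalue distribution at height $j$, in the variable $y$. It increases from 0 to $t_j$ on an interval $[a_j,b_j]\subset(0,1)$. Integration by parts gives
$${\rm Re}\,W_j(x)=\mathcal H\nu_j(y),\qquad W_j(1-x)=\int_0^\infty\frac{\nu_j(y')}{(y+y')^2}\,dy' .$$
So for $0<y<1$, by (2.2) and (A1),
$$(\mathcal L\nu)_j-P=2\,{\rm Re}\,W_j-U_j\quad\begin{cases}\text{has the sign of }-M_j(x),&y<a_j,\\ \text{vanishes},&a_j\le y\le b_j,\\ \text{has the sign of }M_j(x),&y>b_j.\end{cases}\tag{4.2}$$
The equation is linear. The matrix sizes enter only through the obstacles $0\le\nu_j\le t_j$.

### 4.2. Two comparison principles

The first principle bounds the effect of lowering some sizes.

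**Proposition 7.** *Let $s\ge0$ and $0<t_j\le t<t_c$. Let each $w_j$ be smooth and bounded, with $w_j\ge t-t_j$. Assume that $(\mathcal Lw)_j(y)\le0$ whenever $y<1$ and $w_j(y)<\nu^t(y)$. Then $\nu^t-\nu_j\le w_j$ for all $j$.*

*Proof.* Let $a,\gamma_+,U,W,M$ refer to equal sizes $t$. We first check that
$$\mathcal L\nu^t\ge P\ge(\mathcal L\nu)_j\qquad\text{for }a<y<b_j.\tag{4.3}$$
In this range $|x|<\gamma_+$, so $M(x)>0$ by (A2) and (A3). This gives the first inequality.

The second needs proof only when $\gamma_{j,+}<x<\gamma_+$. Monotonicity of all coefficients gives
$$(U_j-2W_j)(\gamma_+)\ge(U-2W)(\gamma_+)=0.$$
Hence $M_j(x)\ge M_j(\gamma_+)\ge0$, as required.

Put $D_j=\nu^t-\nu_j-w_j$, which is nonpositive outside $(a,b_j)$. Suppose that $\Delta=\sup_{j,y}D_j(y)>0$. Choose $j$ with $\max D_j\ge\Delta-\varepsilon>0$, and let $y$ attain this maximum. By (4.3) and the hypothesis, $(\mathcal LD)_j(y)\ge0$.

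In the second line of (4.1), the first integrand is nonpositive, and its part with $y'>1$ contributes at most $-2(\Delta-\varepsilon)$. The other two integrals contribute at most $2\varepsilon/a$. This is a contradiction for small $\varepsilon$. ∎

The second principle proves convergence when some sizes exceed $t_c$.

**Proposition 8.** *Let $s\le1$. Let each $w_j$ be bounded, zero near $y=0$, and locally a maximum of finitely many smooth functions. Assume that*

- *$w_j\le\nu_*$ everywhere;*
- *$(\mathcal Lw)_j\ge0$ on $(0,b_c)$, the value $+\infty$ being allowed;*
- *$0<t_j<t_c-w_j(y)$ for all $y\ge b_c$.*

*Then $F_{j,1}\le t_j/2$ for all $j$.*

*Proof.* Put $\bar\nu_j=\nu_*-w_j\ge0$. Then $\mathcal L\bar\nu\le P$ on $(0,b_c)$. Letting $y\to0$ in $\mathcal Lw\ge0$ and using (3.6), we also get
$$\int_0^\infty(2\bar\nu_j+\bar\nu_{j-1}+\bar\nu_{j+1})\,y^{-2}dy\le P(0).\tag{4.4}$$

Iterate (2.1), starting from zero. The iterates increase to $F_{j,\ell}$. We show by induction that each iterate consists of the moments of positive measures compactly supported in $|x|<1/2$, with $\nu_j\le\bar\nu_j$. This implies the proposition.

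Assume this for one iterate, and fix $j$. The resulting weights $g=g_j$ have radius of convergence greater than $1/2$. For $0<\theta\le1$, use a superscript $\theta$ for the weights $(\theta t_j,\theta g)$. By (2.2), $\sum g_kx^{k-1}\ge0$ on $[-\frac12,\frac12]$. On that interval we therefore have
$$U^\theta\ge U^1\ge P-\sum_\pm\int_0^\infty\frac{\bar\nu_{j\pm1}(y')}{(y+y')^2}dy'.\tag{4.5}$$

Call $\theta$ *good* if these weights are regular, $\gamma^\theta_+<1/2$ and $M^\theta(1/2)>0$. Small $\theta$ are good, and goodness is an open condition.

For good $\theta$ we claim that $\nu^\theta\le\bar\nu_j$. Otherwise $\nu^\theta-\bar\nu_j$ has a positive maximum at some $y\in(a^\theta,b_c)$. Since $M^\theta>0$ on $[-\frac12,\frac12]$, (A1) and (4.5) give
$$2\mathcal H\nu^\theta\ge U^\theta\ge2\mathcal H\bar\nu_j$$
at that point. But $\mathcal H$ is strictly negative at a positive maximum, which proves the claim.

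By (4.4), (4.5) and the claim, for good $\theta$,
$$M^\theta(\tfrac12)\sqrt{(\tfrac12-\gamma^\theta_+)(\tfrac12-\gamma^\theta_-)}=(U^\theta-2W^\theta)(\tfrac12)\ge2\int_{b_c}^\infty(\bar\nu_j-t_j)\,y^{-2}dy>0 .$$
Each factor on the left is at most 1. So $M^\theta(\frac12)$ and $\frac12-\gamma_+^\theta$ stay bounded away from zero. By (A3), an increasing limit of good values is good. Hence $\theta=1$ is good, which completes the induction. ∎

### 4.3. Parabolic barriers

From now on $Y=\log(1/y)$.

**Lemma 9.** *Fix $\sigma\ge0$ and a smooth function $\phi$ that is constant outside a compact interval. Let $\chi(L)$ satisfy $\chi=O(1)$, $\chi'=O(L^{-1})$ and $\chi''=O(L^{-2})$. Put*
$$h_j=e^{-2L_j}\phi(u),\qquad u=Y/L_j+\chi(L_j).$$
*If $L=L_j$ and $L_{j\pm1}^2=L^2\mp\sigma$, then uniformly in $Y$, as $L\to\infty$,*
$$y(\mathcal Lh)_j=e^{-2L}L^{-2}\big[\pi^2\phi''(u)+\sigma^2\phi(u)+O(1/L)\big].\tag{4.6}$$

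*Proof.* In terms of the increment $z$ of $Y$, the two kernels of $y\mathcal L$ are $dz/4\sinh^2(z/2)$ and $dz/4\cosh^2(z/2)$. Both are even. The first has second moment $2\pi^2/3$. The second has mass 1 and second moment $\pi^2/3$. Taylor's formula gives
$$y(\mathcal Lh)_j=h_{j+1}+h_{j-1}-2h_j+\pi^2\partial_Y^2h_j+O(e^{-2L}L^{-3}).$$
Finally, $L_{j\pm1}=L\mp\sigma/(2L)+O(L^{-3})$ and $\partial_L^2h=e^{-2L}\big(4\phi+O(1/L)\big)$. ∎

A sine arch on $0<u<1$ has $\phi''=-\pi^2\phi$. The sign in (4.6) thus changes at $\sigma=\pi^2$, which is the source of our constants.

**Proposition 10.** *Let $s\le1$ and $0<\sigma<\pi^2$. For all $m,r\ge1$,*
$$\mathbb P(V_m\ge r)\le C\exp\Big(-\sqrt{\log^2r+4\sigma m}\Big).$$
*For $s>1$, $\mathbb P(V_m\ge1)\le Ce^{-cm}$.*

*Proof.* Choose $\kappa>\sigma/\pi$ and $\eta>0$ with $\kappa(1+\eta)<\pi$. Take $\phi\ge1$ as in Lemma 9, proportional to $\cos\kappa(u-\frac{1+\eta}2)$ on $[0,1+\eta]$. For a large constant $L_*$, put
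$$L_m=L_*+\tfrac12\log r,\qquad L_j^2=L_m^2+\sigma\max(m-j,0),\qquad w_j=e^{2L_*-2L_j}\phi(Y/L_j).$$
Let $t<t_c$. Take $t_j=t$ for $j<m$ and $t_j=t(1-\frac1{2r})$ for $j\ge m$. Then $w_j\ge t-t_j$.

By (3.6), the inequalities $y<1$ and $w_j<\nu^t$ force $0<Y<(1+\eta)L_j$. In this range $\mathcal Lw<0$:

- For $j<m$, this is (4.6).
- For $j>m$, it is (4.6) with $\sigma=0$.
- For $j=m$, the function $e^{-2L}\phi(Y/L)$ decreases with $L$ for large $L$. So $w_{m+1}$ is smaller than the value assumed in (4.6).

Proposition 7 therefore applies. Since $F_{j,1}=\int_0^1\nu_j\,dy-t_j/2$,
$$\sum_{\rm discs}s^{\#\rm flat}\,t^{|T|}\Big(1-\big(1-\tfrac1{2r}\big)^{V_m}\Big)=F(t)-F_{0,1}\le\sup w_0\le Ce^{-2L_0}.$$
The factor in parentheses is at least $1-e^{-1/2}$ when $V_m\ge r$. Letting $t\uparrow t_c$ proves the first claim.

For $s>1$, take $r=1$ and $w_j=e^{\sigma(j-m)/L}\phi(Y/L)$, with a large fixed $L>\log(1/a_c)$. The same Taylor expansion gives $\mathcal Lw<0$ for $0<Y<L$, and $\nu^t=0$ for $Y\ge L$. We conclude in the same way. ∎

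**Proposition 11.** *Let $s\le1$, $0<\beta<1$ and $0<\xi<(1-\beta^2)/4\pi^2$. For all large $X$, the sizes*
$$t_j=\begin{cases}t_c+X^{-1},&|j|\le\xi\log^2X,\\ t_c-X^{-\beta},&\text{otherwise},\end{cases}$$
*give $F_{j,1}\le1$ for every $j$.*

*Proof.* We build a family $w$ for Proposition 8. It consists of a positive ridge in the $(j,Y)$ plane, enclosing a region where $w$ is slightly negative.

*The ridge.* Choose $\beta<\beta_1<\beta_2<1$ and $\sigma>\pi^2$ with $\xi<(1-\beta_2^2)/4\sigma$. For small $\eta>0$, the central positive arch of
$$\cos\big(\tfrac\sigma\pi(u-\tfrac12)\big)+\eta$$
is supported inside $(\eta,1-\eta)$. Let $\phi$ be smooth, equal to this function near that arch, negative elsewhere, and constant outside $[0,1]$. Where $\phi\ge0$, we have $\pi^2\phi''+\sigma^2\phi=\sigma^2\eta>0$.

Put $\delta=2/X$ and define $\Lambda$ by $e^{-2\Lambda}=C_0\delta$, where $C_0$ is a large constant. Let $\chi(L)\in[0,1]$ be a fixed smooth function of $L/\Lambda$, equal to 0 on $[\beta_2,\infty)$ and to 1 in a neighborhood of $(-\infty,\beta_1]$. Set $L_j^2=\Lambda^2-\sigma j$, and let $J$ be the last index with $L_J\ge\beta_1\Lambda$.

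Define $h_j$ as in Lemma 9 for $j\le J$, and put $h_j=0$ for $j>J$. The shift $\chi$ moves the arch into $Y<0$ by the time $j=J$. So for large $X$, (4.6) gives $\mathcal Lh>0$ wherever $h>0$ and $Y>0$.

*The barrier.* Put $H_j=\max(h_j,h_{-j},0)$. For $|j|\le J$, let $Y_j$ be the position of the top of the arch of $h_{|j|}$. Define
$$w_j=\begin{cases}H_j-\delta,&|j|\le J\text{ and }Y\le Y_j,\\ \max(H_j-\delta,0),&\text{otherwise}.\end{cases}$$
For $|j|\le J$ we have $w_j\ge C_0\delta/4$ within distance $c\Lambda$ of $Y_j$, so the two definitions agree there. Each $w_j$ vanishes for large $Y$.

*The inequality $\mathcal Lw\ge0$.* At a point with $Y>0$, one of three cases holds.

1. $w=-\delta$. This is the global minimum of $w$.
2. $w=H-\delta$ with $H>0$. Then $h-\delta$, or its reflection in $j$, touches $w$ from below. Hence $\mathcal Lw>0$.
3. $w=0$ and $H<\delta$. Consider each height $i$ with $|i-j|\le1$. If $|i|>J$, then $w_i\ge0$. Otherwise $Y\ge Y_i+c\Lambda$. Both kernels are comparable to $e^{-|z|}$ for $|z|\ge1$. So the interval $[Y_i,Y_i+1]$ contributes at least $cC_0\delta e^{Y_i-Y}$ to $y\mathcal Lw$. The negative part of $w_i$ lies below $Y_i$ and contributes at least $-C\delta e^{Y_i-Y}$. The total is nonnegative for large $C_0$.

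*The obstacles.* Where $h_j>0$, we have $Y<(1-\eta)L_j$ and $h_j\le2e^{-2L_j}$. Thus $w\le\nu_*$ by (3.6).

For $|j|\le\xi\log^2X$ we have $\chi(L_{\pm j})=0$, so $w_j=-\delta<-X^{-1}$ on $y\ge b_c$. For all $j$, $w_j\le2e^{-2\beta_1\Lambda}<X^{-\beta}$. All the hypotheses of Proposition 8 hold. ∎

## 5. Applications to Large Triangulations

### 5.1. The rough phase: proof of Theorem 1(i)

Put $\xi(\beta)=(1-\beta^2)/4\pi^2$. Let $0\le\beta<1$ and $\xi>\xi(\beta)$. Choose $\sigma<\pi^2$ with $\beta^2+4\sigma\xi>1$. Lemma 6(ii) and Proposition 10 give
$$\mathbb P_n\big(V_{\xi\log^2n}\ge n^\beta\big)\le n^{1-\sqrt{\beta^2+4\sigma\xi}+o(1)}+o(1)\to0.\tag{5.1}$$
By symmetry, the same holds for $-f$.

For the converse, let $0<\beta<1$ and $0<\xi_1<\xi(\beta)$. Choose $\xi_2>\xi(\beta)$ with $\xi_1+\xi_2<2\xi(\beta)$, and put
$$\mathcal I=[-\xi_2\log^2n,\ \xi_1\log^2n].$$
Take $X=n^{1-\varepsilon}$. For small $\varepsilon>0$, a translate of the window of Proposition 11 can be chosen to cover $\mathcal I$.

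Let $\mathcal A$ be the event that $|T|=n$ and at most $2n^\beta$ vertices have heights outside $\mathcal I$. On $\mathcal A$, replacing $t_c$ by the sizes of Proposition 11 multiplies the weight by at least
$$\Big(1+\frac1{t_cX}\Big)^{n-2n^\beta}\Big(1-\frac1{t_cX^\beta}\Big)^{2n^\beta}\ge e^{n^\varepsilon}$$
for large $n$. The new total weight is at most 1, so $\mathbb P(\mathcal A)\le Ce^{-n^\varepsilon}$. By Proposition 5, $\mathbb P_n(\mathcal A)\to0$.

By (5.1), with probability tending to 1, fewer than $n^\beta$ vertices lie below $\mathcal I$. Therefore
$$\mathbb P_n\big(V_{\xi_1\log^2n}\ge n^\beta\big)\to1.\tag{5.2}$$
Together, (5.1) and (5.2) give the profile. Taking $\beta=0$ in (5.1) and $\beta\downarrow0$ in (5.2) gives the maximum, and symmetry gives the minimum. ∎

### 5.2. The flat phase: proof of Theorem 1(ii)

Propositions 5 and 10 give $\mathbb P_n(\max f\ge m)\le Cn^Ce^{-cm}$. This proves the upper bound.

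By nesting two-vertex blocks, a disc has range at least $m$ with $\mathbb P$-probability at least $e^{-Cm}$. Apply Lemma 6(i) with $Q=\lceil\sqrt n\rceil$:
$$\mathbb P(|T|=n,\ \max f-\min f<m)\le Ce^{-c\sqrt n}+(1-e^{-Cm})^{2Q}.$$
For $m=\lfloor c'\log n\rfloor$ with $c'$ small, this is smaller than any power of $1/n$. Proposition 5 concludes. ∎

### 5.3. Restricted heights: proof of Theorem 2

Apply Proposition 11 with $\xi\log^2X=m/2$. Discarding all discs that leave the window gives $t_c(m)\ge t_c+1/X$. As $\xi$ may be arbitrarily close to $1/4\pi^2$, this is the required lower bound.

For the upper bound, take $n=\lfloor\exp((1-\varepsilon)\pi\sqrt{2m})\rfloor$. Let $Z$ be the sum of $s^{\#\rm flat}$ over discs with $n$ vertices and $|f|\le m/2-1$. By Theorem 1 and Proposition 5, $Z\ge t_c^{-n}n^{-3}$ for large $m$.

For each $k$ there is a two-vertex block with no flat triangle and with $k$ holes, all at the root vertex. Fill its holes with these discs, and shift the root to height $\lceil m/2\rceil$. The restricted series then dominates $t^2\sum_k(Zt^{n-1})^k$. Hence
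$$t_c(m)\le Z^{-1/(n-1)}\le t_c+C\,\frac{\log n}n .$$
Let $\varepsilon\downarrow0$. ∎

### 5.4. Nesting of level lines: proof of Theorem 3

Give the weight $t_j$ to the vertices with $d(v)=j$, for $j\ge0$. In (2.1), (2.2), (4.1), (4.4) and (4.5), both indices $j\pm1$ become $j+1$. The equal-size solution is unchanged. So are the proofs of Lemma 6 and of Propositions 7 and 8.

In Lemma 9, the second difference becomes $2(h_{j+1}-h_j)$. We now impose
$$L_{j+1}^3=L_j^3-\tfrac34\sigma^2 .$$
Then $L_{j+1}=L-\sigma^2/(4L^2)+O(L^{-5})$, and $\partial_Lh=e^{-2L}(-2\phi+O(1/L))$. Thus (4.6) holds again.

The proof of Proposition 10 gives $\mathbb P(\max d\ge m)\le C\exp(-(6\sigma^2m)^{1/3})$ for every $\sigma<\pi^2$. Lemma 6(ii) then yields the upper bound.

In the proof of Proposition 11, keep only $j\ge0$ and take $H_j=\max(h_j,0)$. Now $\chi(L_j)=0$ for $j\le4(1-\beta_2^3)\Lambda^3/(3\sigma^2)$. The admissible window becomes $0\le j\le\xi\log^3X$, for any $\xi<(1-\beta^3)/6\pi^4$.

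Take $X=n^{1-\varepsilon}$. As in Sect. 5.1, the $\mathbb P$-probability that $|T|=n$ and all depths lie in this window is at most $Ce^{-n^\varepsilon}$. Letting $\beta,\varepsilon\downarrow0$ gives the lower bound. ∎

## 6. Concluding Remarks

Near $\xi=0$, the profile of Theorem 1 has exponent $1-2\pi^2\xi+O(\xi^2)$. Extrapolating this linear decay would put the maximum at twice its true value. The bending into a parabola comes from the lower obstacle $\nu_j\ge0$, that is, from the motion of the spectral edge with the height. It is invisible at first order in the differences of the matrix sizes.

The comparison principles rely on the positivity of the weights of level lines. They do not apply as they stand to the six-vertex models of [8] whose loop weights are complex. We have also not determined the fluctuations of the maximum.

## Appendix A. Planar Maps from the One-Matrix Model

Let $u>0$ and $g_k\ge0$. Let $\mathcal F_\ell(u,g)$ count planar maps with root face of degree $\ell$, with weights $u$ per vertex and $g_k$ per inner face of degree $k$. Put $U(x)=x-\sum_{k\ge1}g_kx^{k-1}$, with radius of convergence $r_0$.

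Let $R,S$ be the series with nonnegative coefficients defined by
$$S=\sum_kg_k[z^0](z+S+R/z)^{k-1},\qquad R=u+\sum_kg_k[z^{-1}](z+S+R/z)^{k-1}.$$
Then $\partial_u\mathcal F_\ell=[z^0](z+S+R/z)^\ell$ [15].

Call $(u,g)$ *regular* if $R$ and $S$ converge at $(\theta u,\theta g)$ for some $\theta>1$. Equivalently, the $\mathcal F_\ell$ converge there for some $\theta>1$. Set $\gamma_\pm=S\pm2\sqrt R$, let $\omega$ be the arcsine law on $[\gamma_-,\gamma_+]$, and put
$$M(x)=\int\frac{U(x)-U(x')}{x-x'}\,d\omega(x').$$

**(A1)** For regular weights, $r_0>\gamma_+\ge|\gamma_-|$. The $\mathcal F_\ell$ are the moments of the positive density $M(x)\sqrt{(\gamma_+-x)(x-\gamma_-)}/2\pi$. Its resolvent $W$ satisfies, for $|x|<r_0$,
$$U(x)-2W(x)=M(x)\sqrt{(x-\gamma_-)(x-\gamma_+)},$$
where the square root behaves like $x$ at infinity. This is the one-cut solution [1,15]. See also the one-cut lemma in the second paper of [7].

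**(A2)** If $|x|\le x_0<r_0$, then $M(x)\ge M(x_0)$ and $M(x_0)\le1$. Indeed, $\omega$ has nonnegative moments, so $1-M$ has nonnegative Taylor coefficients.

**(A3)** Regular weights have $M(\gamma_+)>0$. Conversely, if $R$ and $S$ converge, $r_0>\gamma_+$ and $M(\gamma_+)>0$, then the weights are regular.

To see (A3), integrate by parts to find that the Jacobian of the right-hand sides of the equations for $S,R$ has eigenvalues $1-M(\gamma_\pm)$. Differentiating along $(\theta u,\theta g)$ gives
$$M(\gamma_+)\,\theta\,\partial_\theta\gamma_+=S+\sqrt R>0,$$
which proves the first assertion. The converse follows from (A2), the implicit function theorem and Pringsheim's theorem.
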